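\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\res}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\glo}{\underline{\gamma}}
\newcommand{\gup}{\overline{\gamma}}

\begin{document}

\title{Tight and Nearly Tight Rates for Selectors with Long Runlength Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how short the $(k,n,d,p)$-selectors of Della Fiore, Dalai and Vaccaro \cite{DDV} can be. These are binary matrices with $n$ columns in which consecutive 1's of a column have at least $d$ 0's between them, and every $k$ columns display $p$ different rows of the identity matrix. Fix $3\le p\le k$, let $d$ and $\ln n/\ln d$ tend to infinity, and measure lengths in units of $d\ln n/\ln d$. We show that the minimum length is asymptotically at most $\gamma^*=(2k-p-1)/(k-p+1)$ and at least $(1-O(\log k/k))\gamma^*$. For a set of pairs $(k,p)$ of density one, the numerator of $\gamma^*$ is correct to within an additive $8$. For a set of lower density at least $1/6$, the value $\gamma^*$ is exact. The existence theorem for selectors stated in \cite{DDV} would give $(k-1)/(k-p+1)$, and is therefore false in general. We prove a substitute that recovers the bound of \cite{DDV} for Two-Stage Group Testing.
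\end{abstract}

\section{Introduction}

In Group Testing one looks for a few positive members in a population of size $n$ by testing pools, each test revealing whether its pool contains a positive. A batch of $t$ parallel tests is described by a $t\times n$ binary matrix, with one row for each pool. For a single batch, the standard tool is the superimposed code, or cover-free family \cite{KS,EFF}. If a second round of individual tests is allowed, the much shorter \emph{selectors} of De Bonis, G\k{a}sieniec and Vaccaro \cite{DGV} are enough. In a superimposed code, each of any $k$ columns has a 1 that the other $k-1$ do not share. A selector asks this of only $p$ of the $k$ columns.

For use in DNA-based storage, Agarwal \emph{et al.} \cite{AMPR} required at least $d$ 0's between consecutive 1's of each column. They bounded the length of such superimposed codes from both sides, to within a logarithmic factor. Better constants and faster constructions were given in \cite{DDV,DDRV}. Della Fiore, Dalai and Vaccaro \cite{DDV} also introduced selectors with this constraint and based a two-stage algorithm on them. In their bound, the term that depends on $d$ is $\frac{k}{k-p+1}\,d\ln(n/k)$. They give no lower bound for $p<k$.

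{\bf Our results.} For fixed $3\le p\le k$ and long runs, the minimum length has order $d\ln n/\ln d$, and we study its coefficient. Put
\begin{equation}\label{eq:gamma}
m=k-p+1,\qquad \gamma^*=\frac{2k-p-1}{k-p+1}=\frac{k+m-2}{m}.
\end{equation}
A random construction achieves the coefficient $\gamma^*$ (Corollary~\ref{cor:upper}). Our main results show that it can hardly be improved.
\begin{itemize}
\item For all $3\le p\le k$, the coefficient is at least $\gamma^*-4\log(m+1)/m$ (Corollary~\ref{cor:general}).
\item For almost all pairs $(k,p)$, it is at least $\gamma^*-8/m$ (Theorem~\ref{th:density}).
\item It equals $\gamma^*$ for explicit families of pairs (Theorem~\ref{th:exact}), and asymptotically for at least one sixth of all pairs (Theorem~\ref{th:density}).
\end{itemize}
These bounds contradict \cite[Theorem III.3]{DDV}. We locate the error and show that the two-stage bound derived from that theorem is nevertheless true.

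The closest earlier work concerns columns of fixed weight, with no runlength constraint. The case $p=k$ is that of uniform cover-free families \cite{EFF}. The case $p=k-1$ is that of cancellative hypergraphs \cite{Fur,ST}. Our random construction and our gluing step extend arguments given for it by Shangguan and Tamo \cite{ST}. Recently, Liu, Shangguan and Zhang \cite{LSZ} sharpened those results and studied the broader class of locally thin uniform hypergraphs. We have seen only part of \cite{LSZ}, and we claim no priority for the exponent of the random construction or for the lower bound $\lfloor\gamma^*\rfloor$, which gluing alone provides.

Rounding $\gamma^*$ down can lose up to a third of its value, and $\gamma^*$ is an integer only for a set of pairs of density zero. Our contribution is to recover the fractional part. To do so we interleave gluing with a doubling step. Doubling is in the spirit of Lefmann, Pudl\'ak and Savick\'y \cite{LPS}, who matched the probabilistic bound for sparse matrices with $k$-wise independent columns when $k$ is a power of two.

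\section{Upper Bounds}\label{sec:upper}

We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $[a]$ for $\{1,\ldots,a\}$. The quantities $m$ and $\gamma^*$ are always given by \eqref{eq:gamma}.

\begin{defn}\cite{DDV}
Let $1\le p\le k\le n$ and $d\ge1$. A $(k,n,d,p)$-\emph{selector} of length $t$ is a $t\times n$ binary matrix with two properties. Consecutive 1's of a column have at least $d$ 0's between them, and the submatrix formed by any $k$ columns contains at least $p$ distinct rows of the $k\times k$ identity matrix. The least possible length is denoted by $t(k,n,d,p)$.
\end{defn}

\begin{defn}
For fixed $k$ and $p$, let $\glo(k,p)$ and $\gup(k,p)$ be the lower and upper limits of
$$
\frac{t(k,n,d,p)\ln d}{d\ln n}
$$
as both $d$ and $\ln n/\ln d$ tend to infinity.
\end{defn}

It is convenient to pass to lists of words in $[q]^w$. A list may contain repetitions, and different entries count as different words. Within a given set of words, a word is \emph{covered} if in every coordinate it agrees with some other word of the set. A \emph{$q$-ary $(k,p)$-selector} is a list in which every set of $k$ words has fewer than $m$ covered words.

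\begin{lem}\label{lem:qary}
(a) A $q$-ary $(k,p)$-selector with $n$ words of length $w$ yields a $(k,n,d,p)$-selector of length $wq+(w-1)d$.

(b) A $(k,n,d,p)$-selector of length $t$ yields a $(d+2)$-ary $(k,p)$-selector with $n$ words of length $\lceil t/(d+1)\rceil$.
\end{lem}
\begin{proof}
For (a), replace each symbol by the corresponding unit vector of length $q$ and put $d$ 0's between consecutive vectors, as in \cite{KS,DDV}. Among any $k$ words at least $k-m+1=p$ are not covered, and each of them gives its own row of the identity.

For (b), cut the rows into $\lceil t/(d+1)\rceil$ intervals of at most $d+1$ rows. A column has at most one 1 in each interval. Record its position, or its absence, as a symbol. If a word is covered within a set of $k$ words, each 1 of its column is shared with another of the $k$ columns. This can happen for at most $k-p=m-1$ of them.
\end{proof}

\begin{thm}\label{th:upper}
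Let $1\le p\le k\le n$ and $k\ge2$. If the integers $q>2ek$ and $w$ satisfy
\begin{equation}\label{eq:w}
w\ge\gamma^*\,\frac{\ln(6en/m)}{\ln(q/(2ek))},
\end{equation}
then there is a $q$-ary $(k,p)$-selector with $n$ words of length $w$. Hence $t(k,n,d,p)\le wq+(w-1)d$ for every $d$.
\end{thm}
\begin{proof}
Choose $N=2n$ words independently and uniformly from $[q]^w$. Put $\kappa=w/\gamma^*$, so that
\begin{equation}\label{eq:split}
mw=(m-1)\kappa+(k-1)\kappa .
\end{equation}
Let $B,H\subseteq[N]$ be disjoint, with $|B|=m$. Let $R(B,H)$ count the pairs $(i,x)\in B\times[w]$ such that word $i$ agrees in coordinate $x$ with a word of $H$, or with a word of $B$ of smaller index.

Suppose that $|H|=k-m$ and that all words of $B$ are covered within $B\cup H$. Consider a symbol that occurs in a given coordinate in exactly $b\ge1$ words of $B$. It contributes $b-1$ to $R(B,\emptyset)$. If it occurs there in a word of $H$, it contributes $b$ to $R(B,H)$. Otherwise $b\ge2$, and it contributes $b-1$. In both cases the two contributions add up to at least $b$, so
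$$
R(B,\emptyset)+R(B,H)\ge mw .
$$
By \eqref{eq:split}, either $R(B,H)\ge(k-1)\kappa$, or $m\ge2$ and $R(B,\emptyset)\ge(m-1)\kappa$. Call these events bad.

Now let $|H|\in\{0,k-m\}$ with $s=m+|H|\ge2$. Reveal the words of $H$, and then the symbols of the words of $B$ in order of index. This shows that $R(B,H)$ is stochastically dominated by a binomial variable $X$ with $mw$ trials and success probability $(s-1)/q$. The Chernoff bound $\Pr(X\ge y)\le(e\,\mathbb E X/y)^y$ and the inequality $m\gamma^*\le2k$ give
$$
\Pr\big(R(B,H)\ge(s-1)\kappa\big)\le\eta^{s-1},\qquad \eta=(2ek/q)^\kappa .
$$
By \eqref{eq:w} we have $N\eta\le m/(3e)\le s/(3e)$. Since $s^s/s!\le e^{s-1}$,
$$
\binom Ns\eta^{s-1}\le\frac{N}{s\,3^{s-1}} .
$$
Using $\binom km\le2^{k-1}$, the expected number of bad events is therefore at most
$$
\frac Nk\Big(\frac23\Big)^{k-1}+\frac N6\le n .
$$
Fix an outcome with at most $n$ bad events, and delete one word of $B$ for each. At least $n$ words remain, and they form a $q$-ary $(k,p)$-selector. The last claim follows from Lemma~\ref{lem:qary}(a).
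\end{proof}

\begin{cor}\label{cor:upper}
For $k\ge2$ and $1\le p\le k$, we have $\gup(k,p)\le\gamma^*$.
\end{cor}
\begin{proof}
Take $q=\lceil d/\ln d\rceil$ and the least $w$ allowed by \eqref{eq:w}.
\end{proof}

\begin{rem}\label{rem:error}
Theorem III.3 of \cite{DDV} asserts that a $(k,n,d,p)$-selector with columns of weight $w$ exists at the least length $t$ for which
\begin{multline}\label{eq:DDV}
e\binom{k}{p-1}\left[\binom nk-\binom{n-k}k\right]\cdot\\
\left(\frac{w(k-1)-\frac{w-1}2}{t-(w-1)d-\frac{w-1}2}\right)^{wm}\le1 .
\end{multline}
Its proof bounds the probability that $m$ columns are all covered by the $m$-th power of the bound for one column. This step fails, because two columns can cover each other. For example, with $k=2$ and $p=w=1$, inequality \eqref{eq:DDV} allows $t=O(\sqrt n)$, while $n$ distinct columns of weight one need $n$ rows.
\end{rem}

\section{New Lower Bounds}\label{sec:lower}

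By Lemma~\ref{lem:qary}(b), it is enough to find many covered words in every sufficiently long list.

\begin{defn}
Let $s\ge a\ge1$ be integers and let $\gamma>0$. The triple $(s,a,\gamma)$ is \emph{forced} if there is a constant $C$ with the following property. For all $q\ge2$ and $w\ge1$, every list of at least $q^{w/\gamma+C}$ words in $[q]^w$ contains a set of $s$ words of which at least $a$ are covered.
\end{defn}

\begin{lem}\label{lem:forced}
(a) A forced triple $(s,a,\gamma)$ stays forced if $s$ is increased or $\gamma$ is decreased.

(b) If $(s,a,\gamma)$ and $(s',a',\gamma)$ are forced, so is $(s+s',a+a',\gamma)$.

(c) If $(k,m,\gamma)$ is forced, there is a constant $C'$ such that, for all $n\ge k$ and $d\ge1$,
$$
t(k,n,d,p)\ge(d+1)\left(\frac{\gamma\ln n}{\ln(d+2)}-C'\right).
$$
In particular, $\glo(k,p)\ge\gamma$.
\end{lem}
\begin{proof}
A covered word stays covered when words are added to the set, which gives (a). For (b), find the first set, remove it from the list, and find the second. In both cases it suffices to enlarge $C$. For (c), Lemma~\ref{lem:qary}(b) gives $n<(d+2)^{w/\gamma+C}$ with $w=\lceil t/(d+1)\rceil$, and we take $C'=\gamma C+1$.
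\end{proof}

Fix positive integers $\kappa\le w$. A \emph{pattern} consists of a finite set $V$ of vertices and a set of links. Its \emph{cells} are the elements of $V\times[w]$, and a \emph{link} joins two cells $(u,x)$ and $(v,x)$ with $u\ne v$. A cell that lies in no link is \emph{free}. A \emph{copy} of the pattern in a list assigns different words to the vertices so that linked cells receive equal symbols.

We call the pattern \emph{unavoidable} if, for every $q$, each list of at least $|V|^2q^\kappa$ words in $[q]^w$ contains a copy of it. A single vertex is unavoidable, and permuting the coordinates preserves unavoidability. We need two ways to build larger patterns.

\begin{lem}\label{lem:ops}
Let $F$ and $F'$ be unavoidable patterns. The following patterns are also unavoidable.

(a) \emph{Gluing.} Choose a vertex $v$ of $F$, a vertex $v'$ of $F'$ and a set $W$ of $\kappa$ coordinates. In the disjoint union of $F$ and $F'$, link $(v,x)$ to $(v',x)$ for all $x\in W$.

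(b) \emph{Doubling.} Choose a set $Z$ of $\kappa$ cells of $F$. In the disjoint union of two replicas of $F$, link each cell of $Z$ to its twin.
\end{lem}
\begin{proof}
Let $F$ and $F'$ have $a$ and $b$ vertices.

(a) Take a list of at least $(a+b)^2q^\kappa$ words. Choose a maximal family of disjoint copies of $F'$ in which the words assigned to $v'$ have distinct restrictions to $W$. Call these restrictions available. The family has at most $q^\kappa$ members, so it uses at most $bq^\kappa$ words.

By maximality, the unused words whose restriction to $W$ is not available contain no copy of $F'$. There are thus fewer than $b^2q^\kappa$ of them. This leaves at least $a^2q^\kappa$ unused words with an available restriction, and they contain a copy of $F$. Its word at $v$ agrees on $W$ with the word at $v'$ of some member of the family, as required.

(b) In a list of at least $(2a)^2q^\kappa\ge(a^2+a)q^\kappa$ words we can greedily find $q^\kappa+1$ disjoint copies of $F$. Two of them carry the same symbols on $Z$.
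\end{proof}

Gluing can only use cells of one vertex on each side, whereas doubling can use cells scattered over many vertices. When $\kappa$ does not divide $w$, each vertex has some cells left over. We will collect these leftovers and remove them, exactly $\kappa$ at a time, by doubling. The next definition records when this can be done.

\begin{defn}
Let $0\le\theta<1$. For an integer $a$, its \emph{residue} $\res a\in[0,2)$ is $a\theta$ reduced modulo $2$. Let $\cS(\theta)$ be the smallest set of positive integers that contains $1$ and obeys two rules:
\begin{enumerate}
\item[(R1)] if $a,b\in\cS(\theta)$ and $\res a+\res b<2$, then $a+b\in\cS(\theta)$;
\item[(R2)] if $a\in\cS(\theta)$, then $2a\in\cS(\theta)$.
\end{enumerate}
\end{defn}

Thus $\cS(\theta)$ contains all powers of two. It also contains every nonempty sum of its members whose residues add up to less than $2$. In particular, $\cS(0)$ contains all positive integers.

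We can now state the main tool of the paper.

\begin{thm}\label{th:main}
Let $\gamma\ge2$ be rational, with fractional part $\theta$. Let $a\in\cS(\theta)$ satisfy $\res a=0$, and put $s=a(\gamma-1)+2$. If $\kappa$ and $w=\gamma\kappa$ are positive integers, every list of at least $s^2q^\kappa$ words in $[q]^w$ contains $s$ words of which at least $a$ are covered. Consequently, $(s,a,\gamma)$ is forced.
\end{thm}
\begin{proof}
Write $\gamma=j+\theta$, where $j\ge2$ is an integer. For a positive integer $b$, put
\begin{align*}
\beta(b)&=b\gamma-2(b-1)-\res b\\
&=b(j-2)+2+(b\theta-\res b).
\end{align*}
The second expression shows that $\beta(b)$ is an integer and $\beta(b)\ge2$.

A \emph{bundle} is a set of $\kappa$ cells that belong to one vertex. A \emph{gadget of order $b$} is an unavoidable pattern on $b$ vertices whose free cells are partitioned into $\beta(b)$ bundles and $\res b\kappa$ further cells, which we call \emph{loose}. We claim that a gadget exists for every order in $\cS(\theta)$.

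A single vertex has $j$ bundles and $\theta\kappa$ loose cells, so it is a gadget of order $1$.

For (R1), take gadgets of orders $b$ and $b'$ with $\res b+\res{b'}<2$. Choose one bundle in each. Permute the coordinates of the second gadget so that the two bundles use the same coordinates, and glue along them. The result has $(\res b+\res{b'})\kappa=\res{b+b'}\kappa$ loose cells and $\beta(b)+\beta(b')-2=\beta(b+b')$ bundles.

For (R2), take a gadget of order $b$. If $\res b<1$, apply the previous step with $b'=b$. If $\res b\ge1$, double along any $\kappa$ loose cells. The result has $2(\res b-1)\kappa=\res{2b}\kappa$ loose cells and $2\beta(b)=\beta(2b)$ bundles. All these patterns are unavoidable by Lemma~\ref{lem:ops}, and the claim follows.

A gadget of order $a$ has no loose cells. Glue a new single vertex to it along each of its bundles. We obtain an unavoidable pattern on $a+\beta(a)=s$ vertices in which the $a$ original vertices have no free cell. In any copy, their words are covered. This proves the first assertion.

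Finally, consider words of an arbitrary length $w_0$, and let $D$ be the denominator of $\gamma$. Let $\kappa$ be the least multiple of $D$ with $\gamma\kappa\ge w_0$, and pad the words to length $\gamma\kappa$ with a fixed symbol. For $q\ge2$ we have $s^2q^\kappa\le q^{w_0/\gamma+D+2\log s}$, so the triple is forced.
\end{proof}

\begin{exa}
Let $w=7$ and $\kappa=3$, so that a vertex has two bundles and one loose cell. Glue three vertices into a path and double along the three loose cells. Then glue a new vertex to each of the four remaining bundles. This gives ten words of which six are covered. With Corollary~\ref{cor:upper}, we get $\glo(10,5)=\gup(10,5)=7/3$.
\end{exa}

\begin{cor}\label{cor:general}
Let $3\le p\le k$, and let $\ell\le\log(m+1)$ be the number of 1's in the binary expansion of $m$. Then
$$
\glo(k,p)\ge\max\left\{\lfloor\gamma^*\rfloor,\ \gamma^*-\frac{4\ell-2}{m}\right\}.
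$$
In particular, $\glo(k,p)\ge(1-O(\log k/k))\gamma^*$, with an absolute implied constant.
\end{cor}
\begin{proof}
Since $\gamma^*=2+(p-3)/m$, the integer $j=\lfloor\gamma^*\rfloor$ is at least $2$. By Theorem~\ref{th:main} with $\theta=0$, the triple $(m(j-1)+2,m,j)$ is forced. Its first entry is at most $m(\gamma^*-1)+2=k$, so Lemma~\ref{lem:forced} gives the first bound.

For the second, put $\gamma=\gamma^*-(4\ell-2)/m$. By the first bound we may assume that $\gamma\ge2$. Write $m$ as a sum of $\ell$ powers of two. For each summand $a$, let $\gamma_a$ be the least multiple of $2/a$ that is at least $\gamma$. Then $\gamma_a<\gamma+2/a$, and $a$ times the fractional part of $\gamma_a$ is an even integer. By Theorem~\ref{th:main} and Lemma~\ref{lem:forced}(a), the triple $(s_a,a,\gamma)$ is forced, where
$$
s_a=a(\gamma_a-1)+2<a(\gamma-1)+4 .
$$
The numbers $s_a$ add up to less than $m(\gamma-1)+4\ell=k$. Hence $(k,m,\gamma)$ is forced, again by Lemma~\ref{lem:forced}. The last statement holds because $m\gamma^*\ge k-1$.
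\end{proof}

\begin{rem}
The first line of \eqref{eq:DDV} is at most $c\,n^{k-1}$, where $c$ depends only on $k$. For $w=\lceil\ln(c\,n^{k-1})/(m\ln(d/\ln d))\rceil$, that inequality therefore holds with $t=(1+o(1))wd$. Thus \cite[Theorem III.3]{DDV} would imply
$$
\gup(k,p)\le\frac{k-1}m=\gamma^*-\frac{m-1}m .
$$
Note that $\lfloor\gamma^*\rfloor=\lceil(k-1)/m\rceil$, and that $4\ell-2<m-1$ for $m\ge16$. By Corollary~\ref{cor:general}, that theorem and its Corollary III.4 fail for every pair with $p\ge3$ such that $m\nmid k-1$ or $m\ge16$. This does not affect the results of \cite{DDV} on superimposed codes.
\end{rem}

\section{Optimal Selectors}\label{sec:exact}

To match the upper bound we need to know more about $\cS(\theta)$. The first lemma shows that a member with a small residue generates most of its multiples.

\begin{lem}\label{lem:multiples}
Let $g\in\cS(\theta)$ and suppose that $\delta=\res g$ satisfies $0<\delta\le1/3$. Then every positive multiple $a$ of $g$ with $\res a\ge3\delta$ lies in $\cS(\theta)$.
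\end{lem}
\begin{proof}
Write $a=ig$ and use induction on $i$. We have $i\delta=2f+\res a$ for some integer $f\ge0$. Write $f$ as a sum of at most two odd positive integers, using the empty sum if $f=0$.

For each summand $r$, put $i_r=\lceil r/\delta\rceil$. Then $i_r\delta<r+\delta\le2f$, so $i_r<i$. As $r$ is odd,
$$
\res{i_rg}=1+(i_r\delta-r)\ge3\delta .
$$
By induction and (R2), we get $2i_rg\in\cS(\theta)$. Its residue is $2(i_r\delta-r)<2\delta$.

Put $i'=i-\sum_r2i_r$. Then
$$
i'\delta=\res a-\sum_r\res{2i_rg}>3\delta-4\delta,
$$
so the integer $i'$ is nonnegative. Hence $a$ is the sum of the numbers $2i_rg$ and of $i'$ terms equal to $g$. The residues of these terms add up to $\res a<2$, so (R1) applies.
\end{proof}

The second lemma removes the divisibility condition when the binary expansion of $\theta$ has two suitable runs of 0's.

\begin{lem}\label{lem:generic}
Let $0<\theta<1$. Suppose that $g$ and $G$ are powers of two with $2\le g\le G$ and
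\begin{equation}\label{eq:generic}
0<\res g<\frac{1-\theta}4,\qquad 0<\res G<\frac{1-\theta}{4g}.
\end{equation}
Then every integer $a\ge3gG/\res G$ with $\res a=1$ lies in $\cS(\theta)$.
\end{lem}
\begin{proof}
Put $i=\lceil(1-\theta)/\res G\rceil$ and $x=1+iG$, so that $x\le3G/\res G$. Since $\theta+i\res G\in[1,1+\res G)$, rule (R1) gives $x\in\cS(\theta)$. Hence $y=2x$ lies in $\cS(\theta)$, with $\res y<2\res G$ and $y\equiv2\pmod g$.

Choose $b\in\{0,1\}$ and an integer $0\le c<g/2$ with $a\equiv b+2c\pmod g$, and put $z=b+cy$. Then $z<gx\le a$, and $a-z$ is a multiple of $g$. Moreover,
$$
b\theta+c\res y\le\theta+g\res G<\theta+\frac{1-\theta}4<1 .
$$
The left-hand side therefore equals $\res z$, and $z\in\cS(\theta)\cup\{0\}$. It follows that
$$
\res{a-z}=1-\res z>\tfrac34(1-\theta)>3\res g .
$$
Lemma~\ref{lem:multiples} gives $a-z\in\cS(\theta)$, and (R1) gives $a\in\cS(\theta)$.
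\end{proof}

\begin{thm}\label{th:exact}
Let $3\le p\le k$, and write the fractional part of $\gamma^*$ in lowest terms as $\theta=r/a$. The equality
\begin{equation}\label{eq:exact}
\glo(k,p)=\gup(k,p)=\frac{2k-p-1}{k-p+1}
\end{equation}
holds if $\theta=0$. It also holds if
\begin{equation}\label{eq:parity}
r\text{ is odd}\quad\text{and}\quad 2a\mid m,
\end{equation}
and one of the following is true:
\begin{enumerate}
\item[(i)] $a$ is a power of two;
\item[(ii)] $\theta\le1/3$;
\item[(iii)] some powers of two $2\le g\le G$ satisfy \eqref{eq:generic} and $a\ge3gG/\res G$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}, and for $\theta=0$ the lower bound is in Corollary~\ref{cor:general}. Assume \eqref{eq:parity}, so that $\res a=1$. Then $a\in\cS(\theta)$. This follows from (R2) in case (i), from Lemma~\ref{lem:multiples} with $g=1$ in case (ii), and from Lemma~\ref{lem:generic} in case (iii).

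Hence $2a$ lies in $\cS(\theta)$ and has residue $0$. By (R1), the same is true of its multiple $m$. Since $m(\gamma^*-1)+2=k$, Theorem~\ref{th:main} shows that $(k,m,\gamma^*)$ is forced, and Lemma~\ref{lem:forced}(c) completes the proof.
\end{proof}

Condition (iii) holds for almost all pairs. This leads to our main result.

\begin{thm}\label{th:density}
Consider the pairs $(k,p)$ with $3\le p\le k\le K$, and let $K\to\infty$.

(a) A fraction at least $1/6-o(1)$ of them satisfy \eqref{eq:exact}.

(b) A fraction $1-o(1)$ of them satisfy
$$
\frac{2k-p-9}{k-p+1}\le\glo(k,p)\le\gup(k,p)\le\frac{2k-p-1}{k-p+1}.
$$
\end{thm}
\begin{proof}
For an integer $L\ge2$, let $\Theta_L$ be the set of $\theta\in(0,1)$ for which \eqref{eq:generic} holds with some powers of two $2\le g\le G\le L$ such that $\res G>1/L$. These sets are open and increase with $L$. For $\theta\in\Theta_L$, Lemma~\ref{lem:generic} applies to every $a\ge3L^3$ of residue $1$.

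The residue $\res{2^h}$ is twice the fractional part of $2^{h-1}\theta$. Hence $\bigcup_L\Theta_L$ contains every irrational $\theta\in(0,1)$ whose binary expansion has arbitrarily long runs of 0's. It therefore has Lebesgue measure one.

Choose a pair $(k,p)$ uniformly at random. Then $(k-2,m)$ is a uniform integer point of the triangle $1\le m\le k-2\le K-2$, and the fractional part $\theta$ of $\gamma^*$ is that of $(k-2)/m$. As $K\to\infty$, we have $m\to\infty$ in probability. Also, $\theta$ converges in distribution to the fractional part of $X/Y$, where $(X,Y)$ is uniform on $0<Y<X<1$. The law $\mu$ of this limit is absolutely continuous.

Given $\varepsilon>0$, choose $L$ and a finite union of closed intervals $J\subseteq\Theta_L$ with $\mu(J)>1-\varepsilon$. Call a pair \emph{typical} if
\begin{itemize}
\item $[\theta-8/m,\theta]\subseteq\Theta_L$, and
\item both $\lfloor m/2\rfloor$ and the reduced denominator of $\theta$ are at least $3L^3$.
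\end{itemize}
The first condition holds when $\theta\in J$ and $m$ is large. Only finitely many values of $\theta$ have a denominator below $3L^3$. So for large $K$, a fraction at least $1-2\varepsilon$ of the pairs are typical.

(a) A typical pair satisfies (iii), so it satisfies \eqref{eq:exact} whenever \eqref{eq:parity} holds. Let $u=m\theta$ be the remainder of $k-2$ modulo $m$. Condition \eqref{eq:parity} says that, for some $i\ge1$,
$$
u\equiv2^i\pmod{2^{i+1}}\quad\text{and}\quad m\equiv0\pmod{2^i}.
$$
These events are disjoint. On each sector of the triangle where $\lfloor(k-2)/m\rfloor$ is constant, the map $(k-2,m)\mapsto(u,m)$ is linear and unimodular. So $(u,m)$ is asymptotically equidistributed modulo $2^{i+1}$, and the $i$-th event has limiting probability $2^{-2i-1}$. These probabilities add up to $1/6$. Since $\varepsilon$ is arbitrary, (a) follows.

(b) We prove the lower bound for every typical pair. Put $j=\lfloor\gamma^*\rfloor$ and $b=\lfloor m/2\rfloor$. Choose an odd integer $r'$ with
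$$
\theta-\frac3m-\frac2b<\frac{r'}b\le\theta-\frac3m,
$$
and put $\theta'=r'/b$ and $\gamma=j+\theta'$. As $m\ge5$, we have $2/b\le5/m$. Hence $\theta'\in\Theta_L$ and $\gamma\ge\gamma^*-8/m$.

With respect to $\theta'$, the integer $b$ has residue $1$. By Lemma~\ref{lem:generic} and (R2), the integer $2b$ lies in $\cS(\theta')$, and it has residue $0$. Theorem~\ref{th:main} shows that $(2b(\gamma-1)+2,\,2b,\,\gamma)$ is forced. It also shows that $(j+2,1,j+1)$ is forced, and hence so is $(j+2,1,\gamma)$. If $m$ is odd, we add this last triple to the first one by Lemma~\ref{lem:forced}(b). For either parity we obtain a forced triple $(s,m,\gamma)$ with
$$
s\le m(\gamma-1)+5\le m(\gamma^*-1)+2=k .
$$
Therefore $\glo(k,p)\ge\gamma\ge\gamma^*-8/m$. The upper bound is Corollary~\ref{cor:upper}.
\end{proof}

\begin{rem}
The proofs also apply to columns of fixed weight. Let $(k,p)$ be a pair covered by Theorem~\ref{th:exact}, and fix $d$ and $w$ with $w/\gamma^*$ a positive integer. Then the largest number of columns in a selector of length $t$ and column weight $w$ is $\Theta(t^{w/\gamma^*})$. The construction is Theorem~\ref{th:upper} with $q=\lfloor t/w\rfloor-d$. Conversely, colour the rows at random with $w$ colours. For some colouring, a fraction at least $w!/w^w$ of the columns have one 1 of each colour. These columns form a $t$-ary $(k,p)$-selector of length $w$, which has fewer than $k^2t^{w/\gamma^*}$ words by Theorem~\ref{th:main}.
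\end{rem}

\begin{rem}
We do not determine the exact coefficient for pairs outside Theorem~\ref{th:exact}, and our lower bounds do not treat $p\le2$. Formula \eqref{eq:exact} cannot hold for all pairs. Among three pairwise unequal words at most one is covered, since in a coordinate where two of them differ the third cannot agree with both. Hence $[q]^w$ is itself a $q$-ary $(3,2)$-selector, and $\gup(3,2)\le1$, whereas $\gamma^*=3/2$.
\end{rem}

\subsection{Consequences for two-stage Group Testing with runlength constraints}

To find at most $s$ positives, the algorithm of \cite{DDV} runs the tests of a $(2s,n,d,s+1)$-selector and then makes at most $2s$ individual tests. Here $m=s$ and $\gamma^*=3-2/s$.

The number of tests claimed in \cite{DDV} was derived from \eqref{eq:DDV}, but it remains valid. Let $n\ge es$, so that $\ln(6en/s)<4\ln(n/s)$. In Theorem~\ref{th:upper} take $q=\lceil4e^7s\rceil$. The denominator in \eqref{eq:w} is then at least $6$, and the least admissible $w$ satisfies $w-1<2\ln(n/s)$. The total number of tests is therefore at most
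$$
2d\ln(n/s)+O(s\ln(n/s)).
$$

For long runs, our bounds show how far a better selector can improve this algorithm. Fix $s\ge2$ and let $d$ and $\ln n/\ln d$ tend to infinity. By Corollaries~\ref{cor:upper} and~\ref{cor:general}, with a shortest selector the algorithm uses
$$
\left(3-O\Big(\frac{\log s}s\Big)+o(1)\right)\frac{d\ln n}{\ln d}
$$
tests. If $s$ is a power of two, Theorem~\ref{th:exact} shows that the coefficient is exactly $3-2/s$. These lower bounds concern this selector-based algorithm, and not arbitrary two-stage procedures.

\end{document}
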